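# Sharp Tail Probabilities of the Ziv–Merhav Estimator with Application to Universal Classification

Claude

*Autonomous unpublished manuscript*

***Abstract*—Ziv and Merhav estimated cross entropy by parsing one sequence with respect to another, and bounded the probability of a large error from above. We find the true decay of this probability. Let the parsed sequence come from an ergodic source with entropy $H$ and divergence $D$ from a finite-state reference source. For $H<r<H+D$, the estimate falls below $r$ with probability $\exp(-n^{H/r+o(1)})$. For $r>H+D$, it exceeds $r$ with probability $\exp(-n^{1-D/r+o(1)})$. For distinct Markov sources, the factors $n^{o(1)}$ are replaced by constants. Exact rate functions are obtained at speed $n$ when $r<H$, and at speed $n/\log n$ for the upper tail when the sources coincide. The error probabilities of two classifiers based on cross parsing follow.**

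***Index Terms*—Lempel–Ziv algorithm, cross parsing, information divergence, large deviations, finite-state sources, universal classification.**

## I. Introduction

Consider independent sequences $x$ and $z$ of length $n$ over an alphabet $\mathsf A$ of $A\ge2$ letters, emitted by unknown stationary sources $p$ and $q$. Parse $z$ into the longest possible phrases that occur in $x$, and let $c(z|x)$ be their number. Ziv and Merhav [1] proposed

$$Q(z\|x)=\frac1n\,c(z|x)\log n \tag{1}$$

as an estimate of the cross entropy $G=H+D$. Here $H$ is the entropy rate of $q$, $D$ is the divergence rate of $q$ from $p$, and logarithms are natural.

Their main result [1, Theorem 1] concerns finite-order Markov sources. It fixes $z$ and bounds the probability, over $x$, that $Q$ differs from $-n^{-1}\log p(z)$ by more than a multiple of a small number $\mu$. The bound is about $\exp(-Kn^\mu/\log n)$ for an upward deviation and $n^{-\mu/2}$ for a downward one. For most $z$ the latter improves to about $\exp(-\mu^2n^{K'}/(2\log^2n))$, with $K'\le1/4$. No matching lower bounds are given.

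The closest later work is that of Barnfield, Grondin, Pozzoli, and Raquépas. They extended the almost sure convergence of $Q$ to a class of decoupled sources [2], and proved convergence of a modified estimator for hidden Markov sources [3], [4]. Their probability bounds are again one-sided. Large deviations have been determined for a single waiting or recurrence time [5], but there an atypical value requires only one atypical word. To our knowledge, the order of the tails of $Q$ has not been determined, even for memoryless sources.

In this paper we give matching upper and lower bounds on

$$P_n^-(r|z)=p\{x:Q(z\|x)\le r\},\qquad P_n^+(r|z)=p\{x:Q(z\|x)\ge r\}. \tag{2}$$

The speed of decay turns out to vary continuously with $r$. Intuitively, $Q\approx r$ means that phrases have length $k\approx(\log n)/r$. At this length $z$ is made of about $e^{kH}=n^{H/r}$ typical words. To lower $Q$, the sequence $x$ must contain these words. To raise $Q$, it must avoid them, although their expected number of occurrences is about $ne^{-kD}=n^{1-D/r}$.

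Section II states and proves the results. Section III applies them to classification.

## II. Statement and Derivation of the Main Results

Each phrase of $z$ is the longest prefix of the unparsed part that occurs in $x$, or a single letter if there is no such prefix. For example, if $x=0010111$ and $z=1011001$, the phrases are $1011$ and $001$. The definition also applies to a reference word of any other length. For a set $V$ of words, $p(V)=\sum_{w\in V}p(w)$, and $x$ *avoids* $V$ if no word of $V$ occurs in $x$.

Throughout, $p$ is a *finite-state source*: $x_t$ is a function of $s_t$, where $(s_t)$ is a stationary irreducible Markov chain with $\tau$ states. This includes irreducible Markov sources of any finite order and irreducible hidden Markov sources, periodic or not. Let $p_s$ be the law given $s_1=s$. Let $0<\delta\le1/A$ be a lower bound on the stationary probabilities and the positive transition probabilities. Then

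$$p_s\le p/\delta,\qquad p(w)\ge\delta^{|w|}\ \text{ if }p(w)>0. \tag{3}$$

Given the states up to a stopping time $t$, the laws of $(x_t,x_{t+1},\dots)$ and of $(x_{t+1},x_{t+2},\dots)$ are mixtures of the $p_s$. They are therefore also at most $p/\delta$.

The source $q$ is stationary and ergodic, $H>0$, and $q(w)>0$ implies $p(w)>0$. Since $p(vw)\le p(v)p(w)/\delta$, Kingman's subadditive ergodic theorem [6] gives, as in [2], a finite constant

$$G=\lim_{k\to\infty}-\tfrac1k\log p(z_1^k)\qquad q\text{-a.s.}, \tag{4}$$

and $D=G-H\ge0$. For an infinite realization $z$, the quantities (1) and (2) refer to $z_1^n$.

*Theorem 1:* For $q$-almost every $z$, the following hold.

a) If $0<r<H$, then $-\log P_n^-(r|z)=(1-r/H)\,Gn+o(n)$.

b) If $H\le r<G$, then $-\log P_n^-(r|z)=n^{H/r+o(1)}$.

c) If $r>G$, then $-\log P_n^+(r|z)=n^{1-D/r+o(1)}$.

In the setting of [1], the factors $n^{o(1)}$ can be removed.

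*Theorem 2:* Let $p$ and $q$ be irreducible Markov sources of finite order with $D>0$. For each $r$ below there are constants $0<c<C$ such that, for all large $n$ and all $z\in\mathsf A^n$ outside a set of $q$-probability at most $\exp(-cn/\log^2n)$:

a) if $H<r<G$, then $cn^{H/r}\le-\log P_n^-(r|z)\le Cn^{H/r}$;

b) if $r>G$, then $cn^{1-D/r}\le-\log P_n^+(r|z)\le Cn^{1-D/r}$.

The exceptional set is so small that the same bounds hold after averaging the probabilities over $z$. Both powers of $n$ exceed $H/G$. In comparison, the power $K'$ in [1, Theorem 1c] is at most $H/(4G)$.

When the sources coincide, the upper tail has a different speed and an explicit rate.

*Theorem 3:* Let $q=p$ and $r>H$. Let $\lambda(r)$ be the positive solution of

$$\lambda=r\,(1-e^{-\lambda/H}). \tag{5}$$

Then, for almost every $z$,

$$-\log P_n^+(r|z)=(\lambda(r)+o(1))\,\frac n{\log n}.$$

Parts a) and b) of [1, Theorem 1] hold for every $z$. For completeness we record their best exponents, which need only a refinement of the argument in [1].

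*Proposition:* Let $p$ be an irreducible finite-order Markov source of positive entropy, and let $r>0$. There are $c,C>0$ such that, for all large $n$ and every $z\in\mathsf A^n$ with $G_z=-n^{-1}\log p(z)<\infty$,

$$P_n^+(r|z)\le 2n^2\exp(-cn^{1-G_z/r}),\qquad P_n^-(r|z)\le Cn^{1-G_z/r}\log n .$$

The power $1-G_z/r$ cannot be improved in either bound.

The rest of this section contains the proofs; Section III uses only the statements. From now on $n$ is large, and $c,C$ are positive constants that may change from line to line. They may depend on the sources and on fixed parameters, but not on $n$, $x$, or $z$.

We first note that

$$\max_{|w|=k}p(w)\le Ce^{-ck}. \tag{6}$$

Indeed, $\delta^{-1}\max_{|w|=k}p(w)$ is submultiplicative in $k$. If it never fell below $1$, then $p$ would have an atom, by compactness. Being ergodic, $p$ would be carried by a periodic orbit, contrary to $H>0$. By (6), we may fix $k_1=O(\log n)$ so that all words of length $k_1$ have $p$-probability below $n^{-2}$.

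Three lemmas come next. Lemma 1a and 1b, and the device of auxiliary parsings, are from [1]. Lemma 2a is a standard blocking bound [1], [7]. Lemma 2b follows the inductive proof of the local lemma [8].

*Lemma 1:*

a) If $z$ contains $m$ disjoint blocks absent from $x$, then $c(z|x)\ge m$.

b) If $z$ can be cut into $m$ blocks, each a single letter or a word occurring in $x$, then $c(z|x)\le m$.

c) Uniformly in $x$, at most $e^{rn+o(n)}$ sequences $z$ satisfy $Q(z\|x)\le r$.

*Proof:* In a), each block contains the last letter of a phrase. In b), a phrase that starts in a block reaches at least the end of that block. In c), there are at most $rn/\log n$ phrases. Their boundaries can be chosen in $e^{o(n)}$ ways, and then each phrase in at most $n+A$ ways. □

*Lemma 2:* Let $x\in\mathsf A^n$ have law $p$.

a) If $V\subset\mathsf A^k$ and $k+\tau\le n$, then $p\{x\text{ avoids }V\}\le\exp(-cnp(V)/k)$.

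b) If the words of $V$ have length at most $k$ and $4kp(V)\le\delta$, then $p\{x\text{ avoids }V\}\ge\exp(-4np(V)/\delta)$.

c) If $V\subset\mathsf A^k$, the probability of $m$ disjoint occurrences of words of $V$ is at most $(enp(V)/(\delta m))^m$.

d) If $w_1,\dots,w_m$ have positive probability and $\sum_i(|w_i|+\tau)\le n$, then all of them occur with probability at least $p(w_1)\prod_{i\ge2}\delta^{|w_i|+\tau}$.

e) For every word $w$, $p\{x\text{ avoids }w\}\le2\exp(-cnp(w))$.

*Proof:* a) Some state $s$ has $p_s(V)\ge p(V)$, and $s$ can be reached from any state within $\tau$ steps. So each block of length $k+\tau$ contains a word of $V$ with probability at least $\delta^\tau p(V)$, given the past.

b) Let $a_j$ be the probability that $x_1^j$ avoids $V$, with $a_j=1$ for $j\le0$. Put $\beta=2p(V)/\delta\le1/(2k)$. By (3), $a_j-a_{j+1}\le(\beta/2)a_{j+1-k}$. If $a_{i+1}\ge(1-\beta)a_i$ for all $i<j$, then $a_{j+1-k}\le2a_j$, and hence $a_{j+1}\ge(1-\beta)a_j$. By induction, $a_n\ge(1-\beta)^n\ge e^{-2\beta n}$.

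c) The probability is at most $\binom nm(p(V)/\delta)^m$.

d) Require $x$ to begin with $w_1$. Then prescribe a state path that emits the other words with gaps of at most $\tau$.

e) We may assume $p(w)\ge1/n$, so that $k=|w|\le k_1$. Let $Y$ count the occurrences of $w$ starting in $[1,k]$. Then $EY=kp(w)$. Given one occurrence, another one $j<k$ places later has probability at most $Ce^{-cj}$, by (3) and (6). Hence $EY^2\le C\,EY$ and $p\{Y>0\}\ge ckp(w)$. Apply a) to the words of length $2k$ that contain $w$. □

For $0<\gamma<1/2$, put $k_0=\lfloor\gamma\log n/\log(1/\delta)\rfloor$. Call $x$ *full* if it contains every word of length $k_0$ that has positive $p$-probability. There are at most $n^\gamma$ such words, each of probability at least $n^{-\gamma}$. By Lemma 2a,

$$p\{x\text{ is not full}\}\le\exp(-n^{1-2\gamma}). \tag{7}$$

For $\epsilon>0$, define

$$T_k=\{w\in\mathsf A^k:\ q(w)\ge e^{-k(H+\epsilon)},\ |\log p(w)+kG|\le\epsilon k\}.$$

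Then

$$|T_k|\le e^{k(H+\epsilon)},\qquad p(T_k)\le e^{-k(D-2\epsilon)}. \tag{8}$$

Call position $i$ of $z$ *regular* if $z_i^{i+k-1}$ lies in $T_k$ and does not start again at any $j$ with $0<j-i<e^{k(H-\epsilon)}$.

*Lemma 3:* For $q$-almost every $z$ and all $\epsilon,\rho>0$, the following hold with $k=\lceil(\log n)/\rho\rceil$.

a) All but $o(n)$ positions in $[1,n]$ are regular. Moreover, $z_1^n$ can be cut into consecutive $k$-blocks and two shorter end pieces so that only $o(n/k)$ blocks start at irregular positions. We call the blocks of this cutting the *grid blocks*.

b) If $\rho\ge H$, any $j$ regular positions in $[1,n]$ start at least $\frac j{2n}e^{k(H-\epsilon)}$ distinct words of $T_k$.

c) If $x$ is full and $m$ grid blocks are absent from $x$, then $c(z|x)\le n/k+C(m+1)$.

*Proof:* Let $R_k=\min\{j\ge1:z_{j+1}^{j+k}=z_1^k\}$. The Ornstein–Weiss theorem ([9]; see [10, Theorem II.5.1]) states that $k^{-1}\log R_k\to H$ almost surely. Combine it with (4) and the Shannon–McMillan–Breiman theorem. It follows that the event "position $1$ is regular for all $k\ge K$" has probability tending to $1$ as $K\to\infty$. The ergodic theorem, applied to these events for rational $\epsilon$, gives the first claim of a). Averaging over the $k$ possible offsets gives the second.

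For b), one word starts at no more than $1+ne^{-k(H-\epsilon)}\le2ne^{-k(H-\epsilon)}$ regular positions. For c), cut each absent block and each end piece into at most $\lceil k/k_0\rceil\le C$ pieces of length at most $k_0$, and use Lemma 1b. □

*Proof of Theorem 1:* We treat b) and c) first. Unless stated otherwise, $k=\lceil(\log n)/\rho\rceil$.

b) Take $r<\rho<G$ and $3\epsilon<G-\rho$. If $Q\le r$, then at least $n-kc(z|x)\ge cn$ windows of length $k$ lie inside phrases, and so occur in $x$. By Lemma 3a and 3b, $x$ contains at least $ce^{k(H-\epsilon)}$ distinct words of $T_k$. Hence it contains $m=\lceil ce^{k(H-\epsilon)}/k\rceil$ disjoint occurrences of such words. By (8),

$$np(T_k)/m\le Ckne^{-k(G-3\epsilon)}\to0 .$$

Lemma 2c now gives $P_n^-\le e^{-m}$. Let $\epsilon\downarrow0$ and $\rho\downarrow r$.

For the reverse bound when $r>H$, take $H<\rho<r$, $\epsilon<\rho-H$, and $\gamma<H/\rho$. By Lemma 2d, $x$ is full and contains all of $T_k$ with probability at least $\exp(-Cn^{(H+\epsilon)/\rho}\log n)$. For such $x$, Lemma 3c gives $Q\le\rho+o(1)<r$. Let $\epsilon\downarrow0$ and $\rho\uparrow r$. When $r=H$, the single choice $x=z_1^n$ gives $P_n^-\ge\delta^n$.

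c) Take $G<\rho<r$ and $\epsilon<\rho-G$. If $x$ is full and $Q\ge r$, then by Lemma 3c at least $cn/k$ grid blocks are absent from $x$. By Lemma 3a and 3b, $x$ avoids some set of $M=\lceil ce^{k(H-\epsilon)}/k\rceil$ words of $T_k$. By (7), Lemma 2a, and a union bound over this set,

$$P_n^+\le\exp(-n^{1-2\gamma})+A^{kM}\exp\bigl(-cMne^{-k(G+\epsilon)}/k\bigr).$$

Since $ne^{-k(G+\epsilon)}$ grows like a positive power of $n$, the factor $A^{kM}$ is negligible. The last term is therefore at most $\exp(-n^{1-(D+2\epsilon)/\rho-o(1)})$. Let $\gamma,\epsilon\downarrow0$ and $\rho\uparrow r$.

For the reverse bound when $D>0$, take $\rho>r$ and $2\epsilon<D$. If $x$ avoids $T_k$, then $Q\ge\rho-o(1)$ by Lemmas 1a and 3a. By Lemma 2b, this has probability at least $\exp(-Cn^{1-(D-2\epsilon)/\rho})$. Let $\epsilon\downarrow0$ and $\rho\downarrow r$.

When $D=0$, use (6) to fix a word $w$ with $q(w)>0$ and $4|w|p(w)\le\delta$. It has at least $cn$ disjoint occurrences in $z_1^n$. Hence $P_n^+\ge p\{x\text{ avoids }w\}\ge e^{-Cn}$.

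a) Take $1-r/H<a<1$, and then $\rho>H$ with $(1-a)\rho<r$, and $\epsilon<\rho-H$. By Lemma 2d and (4), with probability at least $e^{-aGn-o(n)}$ the sequence $x$ is full and contains $z_1^{\lceil an\rceil}$ and all of $T_k$. Use this prefix of $z$, up to its last grid point, as one block, and treat the rest as in Lemma 3c. This gives $Q\le(1-a)\rho+o(1)<r$. Letting $a\downarrow1-r/H$ proves the lower bound on $P_n^-$.

For the upper bound, take $0<a<1-r/H$ and a small $\epsilon$. Now let $k$ be a *fixed* integer with $q(T_k)>1-\epsilon$ and $3/\delta\le e^{\epsilon k}$. Let $Z_n$ consist of those $z\in\mathsf A^n$ with $q(z)\le e^{-n(H-\epsilon)}$ that have at most $\epsilon n$ windows of length $k$ outside $T_k$. Almost surely $z_1^n\in Z_n$ for all large $n$.

There are $k$ ways to cut $x$ into consecutive $k$-blocks and two shorter end pieces. Let $X_n$ consist of those $x$ for which one of these cuttings has at least $an/k$ blocks in $T_k$. Then

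$$p(X_n)\le k2^{n/k}(p(T_k)/\delta)^{\lceil an/k\rceil}\le e^{-n(aD-3\epsilon)+o(n)}. \tag{9}$$

Let $Z_n'$ consist of those $z\in Z_n$ with $Q(z\|x)\le r$ for *some* $x\notin X_n$. We show that $Z_n'$ is small.

Given such $z$ and $x$, choose one occurrence in $x$ of each phrase that has one. Each $k$-window inside a phrase is then copied from one position of $x$. By averaging, one of the $k$ cuttings of $x$ has at most $\epsilon n/k$ blocks that lie inside a chosen occurrence and are not in $T_k$. In this cutting, keep

- those blocks;
- the blocks in $T_k$, which number fewer than $an/k$;
- the end pieces, and the at most $2c(z|x)=o(n)$ blocks that contain an endpoint of a chosen occurrence.

Overwrite the other blocks with a fixed letter. The resulting sequence $x'$ retains all chosen occurrences, so $Q(z\|x')\le r$ by Lemma 1b. The number of possible $x'$ is at most $k3^{n/k}|T_k|^{an/k}A^{\epsilon n+o(n)}$. By Lemma 1c,

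$$q(Z_n')\le\exp\bigl(-n[H-aH-r-(3+\log A)\epsilon]+o(n)\bigr).$$

This is summable for small $\epsilon$. So almost surely, for large $n$, $P_n^-(r|z)=p\{x\in X_n:Q\le r\}$.

Finally, Lemma 1c and (9) give

$$\sum_{z\in Z_n}q(z)\,p\{x\in X_n:Q(z\|x)\le r\}\le e^{-n(aD+H-r-4\epsilon)+o(n)} .$$

By Markov's inequality and the Borel–Cantelli lemma, almost surely $P_n^-(r|z)$ is eventually at most $n^2$ times the right side. Let $\epsilon\downarrow0$ and $a\uparrow1-r/H$. Then $aD+H-r\to(1-r/H)G$. □

*Proof of Theorem 2:* Let $\ell\ge1$ bound both Markov orders. Choose $\delta$ to serve both sources, so that (3), (6), and Lemma 2 also apply to $q$. For words with $q(w)>0$, put

$$I(w)=-\log q(w),\qquad J(w)=-\log p(w),\qquad L(w)=J(w)-I(w).$$

Suppose $\psi(w)$ differs by $O(1)$ from the sum of a fixed function over the $(\ell+1)$-windows of $w$, and let $\mu$ be the $q$-mean of that function. The functions $I,J,L$ are of this kind, with means $H,G,D$. Appending a letter changes $\psi$ by at most $C$, and

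$$|\psi(vw)-\psi(v)-\psi(w)|\le C. \tag{10}$$

By the Poisson equation for the finite irreducible chain of windows, $\psi(z_1^j)-j\mu$ is within $O(1)$ of a martingale with bounded increments. Hoeffding's lemma therefore gives

$$E_q\,e^{s(\psi(z_1^j)-j\mu)}\le Ce^{Cjs^2},\qquad |s|\le1. \tag{11}$$

In particular, $1-q(T_k)\le Ce^{-ck}$. Call $z$ *typical* if $|I(z_1^j)-jH|$ and $|J(z_1^j)-jG|$ are at most $n/\log n$ for all $j\le n$. By (11), $z$ is typical except with probability $\exp(-cn/\log^2n)$.

Put $N=\lfloor rn/\log n\rfloor$. For a reference word $y$, let $W(y)$ be the prefix-free set of words $w$ with $q(w)>0$ that are absent from $y$, but whose proper prefixes all occur in $y$. A function $f\ge0$ is *$(s,K)$-bounded for $y$* if

$$\sum_{w\in W(y)}q(w)e^{sf(w)}\le K .$$

The next lemma is a Chernoff bound over phrases; a related one is used in [3].

*Lemma 4:* Given $s,K>0$, there is $C_1$ with the following property. For each reference word $y$ and real $u$, each implication below holds for all typical $z$ outside a set of $q$-probability at most $e^{-N}$.

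a) If $(I-u)^+$ is $(s,K)$-bounded for $y$ and $u\le\frac Hr\log n-C_1$, then $c(z|y)>N$.

b) If $(u-I)^+$ is $(s,K)$-bounded for $y$ and $u\ge\frac Hr\log n+C_1$, then $c(z|y)<N$.

c) If $(u-L)^+$ is $(s,K)$-bounded for $y$ and $u\ge\frac Dr\log n+C_1$, then $c(z|y)<N$.

*Proof:* Parse an infinite realization $z$ with respect to $y$. Let $w_i\in W(y)$ be the word that starts where the $i$th phrase starts. It is the phrase followed by one more letter, or the phrase itself if that is a letter absent from $y$. The start of each phrase is a stopping time, by which the earlier $w_i$ are determined. For the function $f$ in question, (3) gives $E\exp(s\sum_{i\le N}f(w_i))\le(K/\delta)^N$. So, except with probability $e^{-N}$,

$$\sum_{i\le N}f(w_i)\le N(1+\log(K/\delta))/s. \tag{12}$$

Let $z$ be typical. If $c(z|y)\le N$, the first $N$ phrases cover $z_1^n$, and (10) gives $\sum_{i\le N}I(w_i)\ge nH-CN$. If $c(z|y)\ge N$, the first $N-1$ phrases form a prefix of $z_1^n$, and

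$$\sum_{i<N}I(w_i)\le nH+CN,\qquad \sum_{i<N}L(w_i)\le nD+CN .$$

Both $n/N$ and $n/(N-1)$ equal $(\log n)/r+o(1)$. In each case, failure of the conclusion thus forces $\sum_{i\le N}f(w_i)\ge(C_1-C)(N-1)$. This contradicts (12) if $C_1$ is large. □

We will apply a) and c) to all $x$ in a set $X$. By Fubini's theorem and Markov's inequality, those $x\in X$ for which the conclusion fails have $p$-probability at most $e^{-N/2}$, for all typical $z$ outside a set of $q$-probability $e^{-N/2}$. These quantities are negligible in Theorem 2, so it suffices to bound $p(X^c)$.

*Step 1: Upper bound on $P_n^-$.* Fix $r<\rho<G$ and $k=\lceil(\log n)/\rho\rceil$. Since $1-D/\rho<H/\rho<H/r$, we can choose $\epsilon$ so that both $1-(D-2\epsilon)/\rho$ and $(H+\epsilon)/\rho$ are less than $H/r$. Let $M=bn^{H/r}$, where $b>0$. Let $X$ consist of those $x$ in which words of $T_k$ start at fewer than $M$ positions. By Lemma 2c with $m=\lceil M/k\rceil$,

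$$p(X^c)\le(n^{-c})^{M/k}\le e^{-cM}.$$

Fix $x\in X$ and $t\ge0$. Let $E_t$ be the event that $z$ begins with a word $v$ that occurs in $x$ and has $q(v)<e^{-t}/M$. Each starting position in $x$ contributes at most $e^{-t}/M$ to $q(E_t)$. If $z_1^k\in T_k$, then $q(z_1^k)\ge1/M$. In that case $|v|>k$, and fewer than $M$ starting positions are possible. Therefore

$$q(E_t)\le\min\{ne^{-t},\ e^{-t}+Cn^{-c}\}\le Ce^{-ct}.$$

The inequality $I(w_1)>\log M+t+C$ implies $E_t$. Hence $(I-\log M)^+$ is $(s,K)$-bounded for $x$, with $s,K$ independent of $b$. For small $b$, Lemma 4a applies and yields $Q>r$.

*Step 2: Lower bound on $P_n^-$.* Let $m=\lceil bn^{H/r}\rceil$, and draw $y\in\mathsf A^m$ from $q$. The estimate needed here is akin to the redundancy bound of Wyner [11].

Fix $z$ and $t>0$. If $\log m-I(w_1)\ge t$, then the longest prefix $v$ of $z$ with $q(v)\ge e^t/m$ is absent from $y$. By Lemma 2e, this has probability at most $2\exp(-ce^t)$. Averaging over $z$, we find a word $y$ with $q(y)>0$ for which $(\log m-I)^+$ is $(1,K)$-bounded, with $K$ independent of $b$.

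For large $b$, Lemma 4b gives $c(z|y)<N$. By Lemma 1b, every $x$ that begins with $y$ then has $Q<r$. Thus $P_n^-\ge p(y)\ge\delta^m$.

The last two steps borrow from sequential change detection [12], [13]. There, a detection delay of $k$ costs a false alarm rate of about $e^{-kD}$. Here the absent words play the part of the alarms.

*Step 3: Lower bound on $P_n^+$.* Let $u=\frac Dr\log n-b$, $k=\lceil\frac2r\log n\rceil$, and $\epsilon=D/5$, where $b>0$. Let $V$ consist of the words of length at most $k$ that have $L\ge u$, while no proper prefix does. Then $V$ is prefix-free, so $p(V)\le e^{-u}q(V)\le e^{-u}$. By Lemma 2b, $x$ avoids $V$ with probability at least $\exp(-4ne^{-u}/\delta)$.

Cut a typical $z$ into $N'$ blocks, ending each block as soon as it lies in $V$ or has length $k$. The last block may be incomplete. Every block has $L\le u+C$, so (10) gives

$$nD-2n/\log n\le N'(u+C),$$

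with $C$ independent of $b$. For large $b$, it follows that $N'\ge rn/\log n+2n/\log^2n$.

A complete block outside $V$ has length $k$. It lies outside $T_k$, since $L\ge k(D-2\epsilon)>u$ on $T_k$. By Lemma 2c applied to $q$, there are fewer than $n/\log^2n$ such blocks, except with probability $\exp(-n/\log^2n)$. Outside this exception, Lemma 1a gives $Q\ge r$ for every $x$ that avoids $V$.

*Step 4: Upper bound on $P_n^+$.* A direct use of Lemma 2a would lose a factor $\log n$, because occurrences of different words can cluster. We first remove this loss.

Since $p\ne q$, some function on $\mathsf A^{\ell+1}$ has negative $p$-mean and positive $q$-mean. Let $\chi(w)$ be its sum over the windows of $w$. Call position $j$ of $x$ *low* if $\chi(x_i^{j-1})\le h$ for all $1\le i<j$. By the ergodic theorem in reversed time, we can fix $h>0$ so that each position fails to be low with probability at most $\delta/2$.

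Let $\kappa(w)-1$ be the length of the longest prefix of $w$, possibly empty, on which $\chi\le h$. By (11), for every $x$,

$$\sum_{w\in W(x)}q(w)\kappa(w)^3\le\sum_{j\ge0}(j+1)^3\,q\{\chi(z_1^j)\le h\}\le C. \tag{13}$$

Take $\gamma=D/(3r)$ in (7). Let $V$ be a prefix-free set of words with lengths in $[k_0,k_1]$ and a common value $\kappa$ of $\kappa(w)$. We claim that

$$p\{x\text{ avoids }V\}\le\exp(-cnp(V)/\kappa). \tag{14}$$

Let $Y$ count the low positions $j\le k_1$ at which a word of $V$ starts. By (3), $EY\ge k_1p(V)/2$. If $w\in V$ starts at $j$ and $j'\in[j,j+k_0]$ is low, then $x_j^{j'-1}$ is a prefix of $w$ with $\chi\le h$. Hence $j'-j<\kappa$. It follows that $Y\le\kappa\lceil k_1/k_0\rceil\le C\kappa$, and so $p\{Y>0\}\ge ck_1p(V)/\kappa$. Lemma 2a, applied to the words of length $2k_1$ that contain a word of $V$, proves (14).

Now let $u=\frac Dr\log n+b$, and fix $\eta>0$ with $(1-\eta)r>G$. Call $w$ *heavy* if $p(w)\ge n^{-1+\eta}$. Let $X$ consist of the full $x$ such that, for every $\kappa$, the heavy words of $W(x)$ with $\kappa(w)=\kappa$ have total $p$-probability less than $\kappa e^{-u}$.

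A full $x\notin X$ avoids a set $V$ as in (14) with $p(V)\ge\kappa e^{-u}$. Its words are heavy, so we may take $|V|\le\lceil(k_1+1)e^{-u}n^{1-\eta}\rceil$. The logarithm of the number of such sets is

$$O(e^{-u}n^{1-\eta}\log^2n+\log n)=o(ne^{-u}).$$

By (7) and (14), $p(X^c)\le\exp(-cne^{-u})$.

It remains to check the hypothesis of Lemma 4c for $x\in X$. For the heavy words of $W(x)$, the Cauchy–Schwarz inequality and (13) give

$$\sum q(w)e^{(u-L(w))/2}\le\Bigl(\sum\frac{e^up(w)}{\kappa(w)^3}\Bigr)^{1/2}\Bigl(\sum q(w)\kappa(w)^3\Bigr)^{1/2}\le C\Bigl(\sum_{\kappa\ge1}\kappa^{-2}\Bigr)^{1/2}.$$

For the other words, fix $a$ with $D/((1-\eta)r)<a<D/G$. These words have $J(w)>(1-\eta)\log n$, so $u-L(w)\le aJ(w)-L(w)$ for large $n$. The function $aJ-L$ has mean $aG-D<0$. By (11), for some $0<s\le1/2$ the sum of $q(w)e^{s(aJ(w)-L(w))}$ over all words is finite.

Thus $(u-L)^+$ is $(s,K)$-bounded for $x$, with $s,K$ independent of $b$. For large $b$, Lemma 4c applies and yields $Q<r$. □

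*Proof of Theorem 3:* Put $\Lambda(\nu)=\int_0^{1/H}e^{-\nu t}\,dt$. This function decreases strictly from $1/H$ to $0$, and (5) says that $\Lambda(\lambda(r))=1/r$.

For a set $F$ of words, let $S_-(t)$ and $S_+(t)$ be the minimum and maximum over $s$ of $p_s\{x_1^t\text{ avoids }F\}$. Let $d=\lceil\sqrt{\log n}\,\rceil$. Uniformly in $F$, $t$, and $t'$,

$$S_+(t+t')\le S_+(t)S_+(t'),\qquad S_+(t+d)\le S_-(t)+o(1). \tag{15}$$

The first inequality is the Markov property. The second holds because, from any initial state, the chain visits any prescribed state by time $d$ with probability $1-o(1)$. We also use that $-t^{-1}\log p(x_1^t)\to H$ in $p_s$-probability for every $s$.

*Upper bound on $P_n^+$.* Fix $0<\nu<\lambda(r)$ and a small $\epsilon$. Now call $w$ *heavy* if $p(w)\ge n^{-1+\epsilon}$. There are at most $k_1n^{1-\epsilon}$ heavy words, and hence $e^{o(n/\log n)}$ sets $F$ of heavy words. Call such a set *sparse* if

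$$S_+(t)\ge e^{-\nu t/\log n}\quad\text{for all }1\le t\le(2/H)\log n .$$

By (15), a set that is not sparse is avoided by $x$ with probability at most $Ce^{-\nu n/\log n}$. Therefore the set $F(x)$ of heavy words absent from $x$ is sparse, except with probability $e^{-(\nu-o(1))n/\log n}$.

For a sparse $F$, parse $z$ into the longest words that are heavy and avoid $F$, using a single letter when there is none. The phrases start at stopping times and have length at most $k_1$. Given the states up to its start, a phrase has length at least $t$ with probability at least

$$S_-(t)-o(1)\ge e^{-\nu t/\log n}-o(1),$$

uniformly for $t\le(1-2\epsilon)(\log n)/H$. For small $\epsilon$, its conditional mean length is thus at least

$$(\Lambda(\nu)-2\epsilon/H-o(1))\log n\ge(1/r+\epsilon)\log n .$$

By Azuma's inequality, the first $\lfloor rn/\log n\rfloor-1$ phrases cover $z_1^n$, except with probability $e^{-cn/\log n}$. By a union bound and the Borel–Cantelli lemma, almost surely this holds for all sparse $F$ once $n$ is large.

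If $F=F(x)$, each phrase is a single letter or occurs in $x$. So $Q<r$ whenever $F(x)$ is sparse, by Lemma 1b. Let $\nu\uparrow\lambda(r)$.

*Lower bound on $P_n^+$.* Fix $\nu>\lambda(r)$, a small $\epsilon$, and $t_0=\lceil\epsilon\log n\rceil$. Add words of length $d$ to $F$ one at a time. Then $S_-(t_0)$ decreases from $1$ to $0$ in steps of at most $Ct_0e^{-cd}=o(1)$. So we can choose $F\subset\mathsf A^d$ with

$$\sigma:=S_-(t_0)=e^{-\nu\epsilon}+o(1).$$

Let $\beta$ be the probability that $x_1^{2d}$ contains a word of $F$. Lemma 2a, with $t_0$ in place of $n$, gives $\sigma\le e^{-c\beta t_0/d}$. Hence $\beta=o(1)$.

Let $a_j=p\{x_1^{jt_0}\text{ avoids }F\}$, so that $a_0=1$ and $a_1\ge\sigma$. A word of $F$ that straddles the boundary after position $jt_0$ lies within the $2d$ positions around it. Therefore

$$a_{j+1}\ge\sigma a_j-(\beta/\delta)a_{j-1}.$$

By induction, $a_{j+1}\ge(\sigma-2\beta/(\delta\sigma))a_j\ge\sigma a_j/2$. Consequently,

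$$p\{x\text{ avoids }F\}\ge e^{-(\nu+o(1))n/\log n}. \tag{16}$$

Call a word *light* if its probability is at most $n^{-1-\epsilon}$. Cut $z$ into blocks, ending each block as soon as it is light or contains a word of $F$. Blocks have length at most $k_1$. By (15), given the past, a block is longer than $t\le k_1$ with probability at most

$$S_+(t)\le(\sigma+o(1))^{\lfloor t/(t_0+d)\rfloor}\le e^{\nu\epsilon}e^{-\nu t/\log n}+o(1).$$

It is longer than $(1+2\epsilon)(\log n)/H$ with probability $o(1)$. For small $\epsilon$, its conditional mean length is thus at most

$$\bigl(e^{\nu\epsilon}(\Lambda(\nu)+2\epsilon/H)+o(1)\bigr)\log n\le\frac{\log n}{r+3\epsilon}.$$

By Azuma's inequality and the Borel–Cantelli lemma, almost surely the first $N'=\lceil(r+2\epsilon)n/\log n\rceil$ blocks lie inside $z_1^n$ for all large $n$.

Fix $x$. A light block has no light proper prefix, so each position of $x$ starts at most one possible light block. Given the past, the next block is therefore light and occurs in $x$ with probability at most $n^{-\epsilon}/\delta$. The probability that this happens for at least $\epsilon n/\log n$ of the first $N'$ blocks is at most

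$$2^{N'}(n^{-\epsilon}/\delta)^{\epsilon n/\log n}=e^{-\epsilon^2n+o(n)}.$$

Apply Fubini's theorem, Markov's inequality, and the Borel–Cantelli lemma. For almost every $z$ and large $n$, the sequences $x$ with this property have probability at most $e^{-\epsilon^2n/2}$, which is negligible against (16). Any other $x$ that avoids $F$ misses at least $rn/\log n$ blocks, so $Q\ge r$ by Lemma 1a. Let $\nu\downarrow\lambda(r)$. □

*Proof of the Proposition:* We use (10) for $J$, with $q=p$, and the bound $G_z\le\log(1/\delta)$. If $Q\ge r$, some phrase other than the last has $J\le(G_z/r)\log n+C$. Extending it by one letter gives a subword of $z$ that is absent from $x$ and has probability at least $cn^{-G_z/r}$. Lemma 2e and a union bound over the subwords of $z$ give the first inequality.

For the second, we may assume $G_z>r$. Put $u=(G_z/r)\log n-b$, with $b$ a large constant. If $Q\le r$, then by (10) the sum of $J(v)-u$ over the phrases $v$ is at least $rn/\log n$. Each phrase has at least $(J(v)-u)/C$ suffixes with $J\ge u$. So at least $cn/\log n$ positions of $z$ start a word that has $J\ge u$ and occurs in $x$. Each position does so with probability at most $ne^{-u}$, and Markov's inequality gives the bound.

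For optimality, take $p$ memoryless and let $z$ repeat one letter $a$. If $x$ has no run of $\lfloor(\log n)/r\rfloor-1$ letters $a$, then $Q\ge r$. By Lemma 2b, this has probability at least $\exp(-Cn^{1-G_z/r})$. If $x$ has a run of $\lceil(\log n)/r\rceil+1$ letters $a$, then $Q\le r$. For $r<G_z$, this has probability at least $cn^{1-G_z/r}/\log n$, by Lemma 2a. □

*Remark:* We have not determined the best constants in Theorem 2. At $r=H<G$, the order of $-\log P_n^-$ is determined only up to a factor $n^{o(1)}$.

## III. Error Probabilities of Universal Classifiers Based on Cross Parsing

When the Markov order is known, classifiers based on empirical transition counts can achieve exponentially small errors [14]. The appeal of cross parsing is that it needs no such knowledge. The results of Section II show what this costs.

Let $c(z)$ be the number of phrases in the incremental parsing of $z$. For every ergodic source, $n^{-1}c(z)\log c(z)\to H$ almost surely [15], [10]. The empirical divergence of [1] is

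$$\Delta(z\|x)=Q(z\|x)-n^{-1}c(z)\log c(z).$$

We consider two rules. The *threshold test* declares that $x$ and $z$ have the same source if $\Delta(z\|x)\le\eta$, where $\eta>0$. The *nearest-class rule* has independent training sequences $x^1,x^2$ from finite-state sources $p_1,p_2$, and picks the class with the smaller $\Delta(z\|x^i)$. The assumptions of Section II apply to each pair $(p_i,q)$, with divergence $D_i$ and cross entropy $G_i=H+D_i$.

*Theorem 4:* For $q$-almost every $z$, the error probabilities over the training data are as follows.

a) If $q=p$, the threshold test rejects with probability $\exp\bigl(-(\lambda(H+\eta)+o(1))\,n/\log n\bigr)$.

b) If $D>\eta$, the threshold test accepts with probability $\exp\bigl(-n^{H/(H+\eta)+o(1)}\bigr)$.

c) If $D_1<D_2$, the nearest-class rule picks class $2$ with probability $\exp\bigl(-n^{H/(H+D_1)+o(1)}\bigr)$, however ties are broken.

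Thus both error exponents of the threshold test are zero, and they remain zero after averaging over $z$. The power of $n$ in b) does not depend on $D$, and the power in c) does not depend on $D_2$. Moving the wrong source farther away does not change these powers.

*Proof of Theorem 4:* Theorems 1 and 3 hold almost surely for all rational $r$ at once. The threshold test compares $Q$ with a number that depends only on $z$ and tends to $H+\eta$. Parts a) and b) follow because the probabilities are monotone in $r$, while $\lambda(r)$ and $H/r$ are continuous.

For c), write $Q_i=Q(z\|x^i)$. For $G_1<r<G_2$, an error implies $Q_1\ge r$ or $Q_2\le r$. By Theorem 1, the corresponding powers of $n$ are $1-D_1/r$ and $H/r$. Both tend to $H/G_1$ as $r\downarrow G_1$.

Conversely, for $0<r<G_1$, an error occurs whenever $Q_2\le r<Q_1$. By Theorem 1, $Q_1>r$ with probability tending to one. Independently, $Q_2\le r$ with probability $\exp(-n^{\min(1,H/r)+o(1)})$. Let $r\uparrow G_1$. □
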